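# Certifying Non-Discrimination with Hidden Attributes: The Exact Partitions to Examine

Claude

*Autonomous unpublished manuscript*

## Abstract

A claim that a dataset is free of discrimination has to hold in every subpopulation where discrimination can be measured. Zhang, Wu and Wu showed that, for direct discrimination in a fully observed causal graph, it is enough to examine one partition, given by the parents of the decision. We extend their criterion to arbitrary hidden confounding, to discrimination along any set of causal paths, and to all partitions in which the effect is identifiable. We construct from the graph a family of *audit sets* and prove that it is the unique smallest family of partitions that decides non-discrimination. For each audit set there is a model whose effect on that set is almost maximal, while every identifiable partition not containing it shows an effect of exactly zero. We also bound the number of audit sets from above and below, and derive a removal procedure and a sharper relaxed criterion.

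## 1 Introduction

An owner of historical decision records may have to show, before releasing them, that a protected attribute $C$ has not unduly influenced a decision $E$. Overall rates cannot settle this. A gap between groups may have a legitimate explanation, and opposite gaps in two subpopulations may cancel.

Zhang, Wu and Wu [1] treated the problem with a causal graph. They call a set of non-descendants of $E$ a *block set* if it $d$-separates $C$ from $E$ once the arc $C\to E$ is deleted. They require the difference in positive decision rates to be below a threshold $\tau$, in absolute value, in every subpopulation of every block set. Their main theorem [1, Theorem 3.2] reduces all these tests to the single set $\mathrm{Par}(E)\setminus\{C\}$. It assumes that every attribute is observed, and they leave indirect discrimination as future work. Two examples show what changes when attributes are hidden.

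**Example 1.** Let $C$ be gender, $E$ admission, $Z$ major, $X$ thesis grade and $Y$ internship. Writing $\leftrightarrow$ for a hidden common cause, take the graph
$$C\to E,\qquad C\to Z\to X,\qquad X\leftrightarrow E\leftrightarrow Y\leftrightarrow Z .$$
Suppose that $X$ and $Y$ agree, each with probability $0.9$, with hidden fair bits $U_1$ and $U_2$, independently of everything else. Women are admitted with probability $0.5$. Men are admitted with probability $0.75$ or $0.25$, according to $U_1$ in population I and according to $U_2$ in population II.

*Table 1: Differences in admission rates in Example 1.*

| partition | population I | population II |
|---|---|---|
| $\mathrm{Par}(E)\setminus\{C\}=\emptyset$ | $0$ | $0$ |
| $\{X,Z\}$ | $\pm 20\%$ | $0$ |
| $\{Y\}$ | $0$ | $\pm 20\%$ |

All three partitions in Table 1 are block sets, and each misses the discrimination in at least one population. Their union is not a block set. So several partitions may have to be examined.

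**Example 2.** The graph $W\to Z\to C\to E$, $C\leftrightarrow W\leftrightarrow E$ has no block set. Nevertheless, the effect of $C$ on $E$ within each of the two groups is determined by the data (Section 5). So block sets no longer supply all the evidence.

We therefore admit every partition in which the effect is identifiable by any method, and ask which of them must be examined. Our results are the following.

1. For every graph and every set of discriminatory paths, we give a non-discrimination criterion that uses the unique smallest family of partitions (Theorem 3.1). The criterion of [1] is a special case.
2. The family has at most $2^k$ members, where $k$ counts certain confounded attributes. If $C$ is unconfounded, its worst-case size lies between $\Omega(1.442^k)$ and $O(1.619^k)$ (Theorem 3.2).
3. The same family yields a linear program for removing discrimination, and a relaxed criterion that improves the Chebyshev test of [1] (Theorem 4.1).

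Section 2 sets up the model, Section 3 contains the main theorem and its uses, and Section 4 gives the relaxed criterion. Sections 5 to 7 cover examples, related work and open questions. The longer proofs are in the appendices.

## 2 Modeling Discrimination with Hidden Attributes

Let $\mathbf V$ be the set of observed attributes. Bold capitals denote sets and bold lowercase letters denote value assignments. The attributes $C$ and $E$ are binary, and we identify $c^-,e^-$ with $0$ and $c^+,e^+$ with $1$. The other attributes have arbitrary finite domains.

The causal graph $\mathcal G$ has directed arcs, which form no cycle, and bidirected arcs. Every node is its own ancestor and descendant. A set is *connected* if the bidirected arcs inside it connect it. The *districts* of a set are its maximal connected subsets.

A *model* consists of equations $X=f_X(\mathrm{Par}(X),U_X)$ for $X\in\mathbf V$, and a distribution of the noises. The noises of two disjoint sets are independent whenever no bidirected arc joins the sets. A model is *positive* if $\Pr(\mathbf v)>0$ for every $\mathbf v$. As in [1], the graph is given and the data are treated as the population.

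Let $\pi$ be a nonempty set of directed paths from $C$ to $E$, regarded as discriminatory. Direct discrimination corresponds to $\pi=\{C\to E\}$. Indirect discrimination corresponds to the paths through designated proxy attributes [2].

Substitute the equations into one another, starting from $E$ and stopping at $C$. Each occurrence of $C$ then corresponds to one path. Let $E_\pi(c)$ be the result of putting $c$ at the occurrences in $\pi$ and the individual's own value of $C$ at the others (cf. [3, 4]). Define
$$\delta=E_\pi(c^+)-E_\pi(c^-),\qquad \Delta_{\mathbf s}=\mathbb E[\delta\mid \mathbf S=\mathbf s].$$
Only assignments of positive probability are considered. We write $\Delta_{\mathbf S}$ for the random variable $\mathbb E[\delta\mid\mathbf S]$.

This extends the measure of [1]. Suppose that there are no bidirected arcs and $\pi=\{C\to E\}$, and put $\mathbf Q=\mathrm{Par}(E)\setminus\{C\}$. Since $U_E$ is independent of the non-descendants of $E$, every block set $\mathbf B$ satisfies
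$$\Delta_{\mathbf b}=\sum_{\mathbf q}\Pr(\mathbf q\mid\mathbf b)\big(\Pr(e^+\mid c^+,\mathbf q)-\Pr(e^+\mid c^-,\mathbf q)\big).$$
By [1, Lemma 3.1], the right side is the risk difference $\Pr(e^+\mid c^+,\mathbf b)-\Pr(e^+\mid c^-,\mathbf b)$.

### 2.1 Identifying Meaningful Partitions

**Definition 2.1.** A set $\mathbf S\subseteq\mathbf V$ is *meaningful* if any two positive models with the same distribution of $\mathbf V$ have the same $\Delta_{\mathbf s}$ for all $\mathbf s$.

This property depends only on $\mathcal G$ and $\pi$. By averaging, subsets of meaningful sets are meaningful. To describe the property graphically we use the following sets.

- $\mathbf R$ is the set of second nodes of the paths in $\pi$, and $\bar{\mathbf R}$ is the set of all other children of $C$.
- $\mathbf A$ is the set of descendants of $\mathbf R$ that are ancestors of $E$.
- $\mathbf T(\mathbf S)$ is the set of ancestors of $\mathbf S\cup\{E\}$.
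- $\mathbf T_0(\mathbf S)$ is the set of nodes with a directed path to $\mathbf S\cup\{E\}$, possibly of length zero, that does not contain $C$.

Thus $\mathbf R\subseteq\mathbf A\subseteq \mathbf T_0(\mathbf S)$, and $\mathbf T(\mathbf S)$ consists of $\mathbf T_0(\mathbf S)$ and the ancestors of $C$.

Adapting [5], a *hedge* for $\mathbf S$ is a pair of connected sets $\mathbf F'\subseteq\mathbf F$ such that $\mathbf F'\subseteq\mathbf T_0(\mathbf S)$, the set $\mathbf F$ contains $C$ and meets $\mathbf R$, and every node of $\mathbf F$ has a directed path inside $\mathbf F$ to $\mathbf F'$.

**Theorem 2.1.** *A set $\mathbf S$ is meaningful if and only if the following conditions hold.*

- (M1) *Every directed path from $C$ to $E$ with second node in $\mathbf R$ belongs to $\pi$.*
- (M2) *$\mathbf S$ contains no descendant of $\mathbf R$.*
- (M3) *No district of $\mathbf T(\mathbf S)$ meets both $\mathbf R$ and $\bar{\mathbf R}$.*
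- (M4) *There is no hedge for $\mathbf S$.*

This theorem is a tool, and its ingredients are known: recanting witnesses [6], recanting districts [7] and hedges [5]. We prove it in Appendix A because we need it for a difference of probabilities, for positive models, and for binary $C$. The last point matters. In Example 2 the effect within a group is not identifiable when $C$ may have an arbitrary domain [8], but it is identifiable for binary $C$.

## 3 Discrimination Discovery and Prevention

From now on we assume that some set is meaningful. Otherwise even the population effect is not identifiable.

### 3.1 Non-Discrimination Criterion

Fix $\tau\in(0,1)$. A set $\mathbf S$ *passes* in a model if $|\Delta_{\mathbf s}|<\tau$ for all $\mathbf s$. *Non-discrimination* holds if every meaningful set passes.

Let $\mathcal G'$ be $\mathcal G$ without the directed arcs from $C$ to $\mathbf R$.

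**Definition 3.1.** Let $\mathbf M$ be an inclusion-maximal meaningful set. Let $\mathbf D$ be the union of those districts of $\mathbf T(\mathbf M)$ that are not contained in $\mathbf M$. The *boundary* of $\mathbf M$ is
$$\partial\mathbf M=\mathbf M\cap\big(\mathbf D\cup\mathrm{Par}_{\mathcal G'}(\mathbf D)\big).$$
The *audit sets* are the inclusion-maximal boundaries. Their number is denoted by $\kappa$.

**Theorem 3.1.** *The following hold for every graph $\mathcal G$, path set $\pi$ and threshold $\tau$.*

*(a) Non-discrimination holds in a model if and only if every audit set passes.*

*(b) A family of meaningful sets can replace the audit sets in (a), for all models, if and only if every audit set is contained in one of its members. This remains true if only positive models with binary attributes are considered.*

*(c) No meaningful set contains two audit sets.*

*Hence every family that decides non-discrimination has $\kappa$ distinct members, each containing its own audit set. The audit sets form the unique smallest such family.*

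*Proof.* The argument rests on two lemmas, proved in Appendices B and C. In both, $\mathbf M$ is a maximal meaningful set.

**Lemma 3.1.** *In every model, $\Delta_{\mathbf M}=\Delta_{\partial\mathbf M}$.*

**Lemma 3.2.** *For every $\eta>0$ there is a positive model with binary attributes in which $\mathbb E|\Delta_{\partial\mathbf M}|\ge1-\eta$, while $\Delta_{\mathbf S}\equiv0$ for every meaningful $\mathbf S\not\supseteq\partial\mathbf M$.*

(a) Audit sets are meaningful, so the condition is necessary. Conversely, given a meaningful $\mathbf S$, choose a maximal meaningful $\mathbf M\supseteq\mathbf S$ and an audit set $\mathbf Q\supseteq\partial\mathbf M$. Lemma 3.1 and the tower property give
$$\Delta_{\mathbf S}=\mathbb E[\Delta_{\partial\mathbf M}\mid\mathbf S],\qquad \Delta_{\partial\mathbf M}=\mathbb E[\Delta_{\mathbf Q}\mid\partial\mathbf M].\tag{3.1}$$
So every $\Delta_{\mathbf s}$ is a weighted average of the values $\Delta_{\mathbf q}$, and $\mathbf S$ passes if $\mathbf Q$ does.

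(b) A subset of a passing set passes, so the covering condition is sufficient by (a). Suppose that an audit set $\mathbf Q=\partial\mathbf M$ lies in no member of the family. In the model of Lemma 3.2 with $\eta=1-\tau$, every member passes and $\mathbf Q$ does not.

(c) Let $\mathbf S$ be meaningful, and fix a maximal meaningful $\mathbf M'\supseteq\mathbf S$. Let $\mathbf Q=\partial\mathbf M$ be an audit set contained in $\mathbf S$, and take the model of Lemma 3.2 for $\mathbf M$ with $\eta<1$. Since $\Delta_{\mathbf Q}\not\equiv0$, we have $\Delta_{\mathbf M'}\not\equiv0$. Lemma 3.1 gives $\Delta_{\partial\mathbf M'}\not\equiv0$, and then Lemma 3.2 gives $\mathbf Q\subseteq\partial\mathbf M'$. As $\mathbf Q$ is a maximal boundary, $\mathbf Q=\partial\mathbf M'$. So $\mathbf Q$ is unique. ∎

Choosing partitions adaptively does not help. A procedure that inspects the effects on fewer than $\kappa$ meaningful sets, and sees only zeros, has not excluded all the models of Lemma 3.2.

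**Corollary 3.1.** *If no bidirected arc has an endpoint in $\mathbf A$, the only audit set is $\mathrm{Par}_{\mathcal G'}(\mathbf A)\setminus\mathbf A$.*

*Proof.* Every connected set that meets $\mathbf R$ is a singleton, so (M3) and (M4) always hold. The only maximal meaningful set therefore consists of all non-descendants of $\mathbf R$, and for it $\mathbf D=\mathbf A$. ∎

For $\pi=\{C\to E\}$ this set is $\mathrm{Par}(E)\setminus\{C\}$, and we recover the theorem of [1]. For other $\pi$, the corollary gives a one-partition criterion for indirect discrimination.

### 3.2 Discrimination Discovery

Take the districts of $\mathbf V$ that meet $\mathbf R$. From their union remove $C$, the descendants of $\mathbf R$ and the set $\mathbf T_0(\emptyset)$. Call the remainder $\mathbf K$, and put $k=|\mathbf K|$. For $\mathbf J\subseteq\mathbf K$ let
$$\mathbf S_{\mathbf J}=\{X:\ X\text{ is not a descendant of }\mathbf R,\ \ \mathbf T_0(\{X\})\cap\mathbf K\subseteq\mathbf J\}.$$

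**Theorem 3.2.**

*(a) Every maximal meaningful set is of the form $\mathbf S_{\mathbf J}$. Hence $\kappa\le2^k$.*

*(b) If $C$ has no bidirected arc, then $\kappa\le2\varphi^{k+2}$, where $\varphi=(1+\sqrt5)/2$.*

*(c) For every multiple $k$ of $3$ there is an instance with $k+3$ attributes, and no bidirected arc at $C$, in which $\kappa=3^{k/3}$.*

The proof is in Appendix D. Part (a) gives the following procedure.

> **Algorithm 1: Audit**
>
> **Input:** $\mathcal G$, $\mathbf R$, a positive distribution of $\mathbf V$, and $\tau$.
>
> 1. For each $\mathbf J\subseteq\mathbf K$, keep $\mathbf S_{\mathbf J}$ if it is meaningful and ceases to be so when any node is added.
> 2. Compute the boundaries of these sets and keep the inclusion-maximal ones.
> 3. For each remaining set $\mathbf Q$, compute all $\Delta_{\mathbf q}$ as in Appendix A.
> 4. Return a subpopulation with $|\Delta_{\mathbf q}|\ge\tau$ if there is one. Otherwise certify non-discrimination.

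Conditions (M2)–(M4) can be tested in polynomial time (Appendix A). Steps 1 and 2 therefore take time $2^{O(k)}\mathrm{poly}(|\mathbf V|)$, and they use no data.

### 3.3 Discrimination Removal

Omit the proper descendants of $E$ from the release. By (M2) they occur in no meaningful set. Replace each decision by a new one that is positive with probability $\theta(E,\mathrm{Par}(E))$, using fresh randomness. This changes only the equation of $E$, so the graph and the audit sets stay the same.

Appendix A identifies the joint counterfactual distribution of $E$ and its parents in each subpopulation $\mathbf q$. The new effect $\Delta^\theta_{\mathbf q}$ is therefore a linear function of $\theta$ with known coefficients. So is the probability that a decision changes. For $0\le\tau'<\tau$ we obtain the linear program
$$\text{minimize }\Pr(\text{the decision changes})\quad\text{subject to}\quad 0\le\theta\le1,\quad |\Delta^\theta_{\mathbf q}|\le\tau',$$
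where $\mathbf q$ ranges over the assignments of all audit sets. It is feasible, since a constant $\theta$ has zero effect. By (3.1), its solution is the least disruptive relabeling of this form that keeps the effect within $\tau'$ on every meaningful partition.

## 4 Relaxed Non-Discrimination Criterion

The relaxed notion of [1] tolerates violations in a small part of the population. In our setting, *$\alpha$-non-discrimination* means that $\Pr(|\Delta_{\mathbf S}|<\tau)\ge\alpha$ for every meaningful $\mathbf S$.

**Theorem 4.1.** *For every convex function $g$, the maximum of $\mathbb E\,g(\Delta_{\mathbf S})$ over meaningful sets is attained at an audit set. In particular, $\alpha$-non-discrimination holds if for every audit set $\mathbf Q$ there is $t\in[0,\tau)$ with*
$$\frac{\mathbb E(|\Delta_{\mathbf Q}|-t)_+}{\tau-t}\le1-\alpha .\tag{4.1}$$

*Proof.* Given $\mathbf S$, take $\mathbf Q$ as in (3.1). Two applications of Jensen's inequality give $\mathbb E\,g(\Delta_{\mathbf S})\le\mathbb E\,g(\Delta_{\mathbf Q})$ for all convex $g$. The function $g(x)=(|x|-t)_+/(\tau-t)$ is convex, nonnegative, and at least $1$ when $|x|\ge\tau$. ∎

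This choice of $g$ is the usual convex bound for a chance constraint [9]. The test in [1, Theorem 4.3] is $\mathbb E\Delta_{\mathbf Q}^2/\tau^2\le1-\alpha$. It implies (4.1), because $g(x)\le x^2/\tau^2$ when $t=\tau/2$. The converse fails. If $\Delta_{\mathbf Q}\equiv0.04$ and $\tau=0.05$, their test certifies only $\alpha\le0.36$, whereas (4.1) certifies every $\alpha$.

## 5 Worked Examples

We report no experiments on real data. The following cases are computed from Definition 3.1.

**Example 1, continued.** Here $\mathbf R=\{E\}$ and $\bar{\mathbf R}=\{Z\}$. Condition (M3) forbids using $Y$ together with $X$ or $Z$. The maximal meaningful sets are $\{C,Y\}$ and $\{C,X,Z\}$, and the audit sets are $\{Y\}$ and $\{X,Z\}$. Attaching $m$ copies of $X,Y,Z$ to the same $C$ and $E$ gives $2^m$ audit sets. So exponentially many partitions can be necessary even for direct discrimination.

**Example 2, continued.** Using $W$ or $Z$ creates the hedge $\{W,E\}\subseteq\{W,C,E\}$. The only audit set is $\{C\}$. The quantity $\mu(c)=\mathbb E\,E_\pi(c)$ is given, for any $z$, by the known formula [8]
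$$\mu(c)=\frac{\sum_w\Pr(e^+,c\mid w,z)\Pr(w)}{\sum_w\Pr(c\mid w,z)\Pr(w)} .$$
The two effects to test are
$$\Delta_{c^-}=\frac{\mu(c^+)-\Pr(e^+)}{\Pr(c^-)},\qquad \Delta_{c^+}=\frac{\Pr(e^+)-\mu(c^-)}{\Pr(c^+)} .$$
If a new attribute $X$ with an arc $X\to Z$ is added, the audit set becomes $\{C,X\}$. Thus an attribute can be indispensable although it is neither in the district of $E$ nor a parent of that district.

**Redlining.** Take $C\to W\to E$, $C\to E$ and $X\to W$, where $W$ is a zip code. The audit set is $\{W\}$ for direct discrimination and $\{C,X\}$ for discrimination through $W$.

## 6 Related Work

The closest work is [1]. From it we take the problem, the idea of quantifying over all meaningful partitions, and the averaging argument behind (3.1). Maasch et al. [10] also assess direct discrimination through the parents of the decision. They allow hidden attributes provided that all those parents are observed. Path-specific measures of discrimination appear in [2, 11], and versions conditioned on observed attributes in [3, 4]. Wu et al. [3] bound such effects when they are not identifiable, and Plečko and Bareinboim [12] relate many causal fairness measures. We know of no earlier result that determines which partitions must be examined under arbitrary confounding.

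Identification of a given counterfactual query has been studied extensively [5–8, 13, 14]. Appendix A uses the factorization of Tian and Pearl [15] and an identity for binary treatments noted by Shpitser and Pearl [8, Section 4]. Parity counterexamples are a standard device from [5]. Lemma 3.1 is a Markov blanket argument in the manner of [15, 16], and is close to the reduction by ancestral components in [14]. The main new step is Lemma 3.2, where one model conceals the effect from all competing meaningful partitions at once.

A parallel literature seeks the adjustment set that best estimates a total effect [17–19]. Runge's set [18] is built from collider paths and their parents, much like our boundaries. Kim et al. [19] characterize when one adjustment set has uniformly least variance, show that deciding this is coNP-complete, and cover all adjustment sets by sets derived from cuts. Their objective differs from ours. Theorem 3.1 gives the whole minimal family when no single set suffices, applies to any path set, and includes partitions that no adjustment formula identifies.

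## 7 Conclusions and Future Work

We have determined exactly which partitions decide non-discrimination, for any set of discriminatory paths and any pattern of hidden confounding. The certificate covers all partitions with an identifiable effect. It does not exclude discrimination within strata of hidden attributes, and it does not use the bounds that particular data may place on non-identifiable effects. Extending the criterion to such bounds and to finite samples remains open, as does closing the gap between $3^{1/3}$ and $\varphi$ in Theorem 3.2.

# Appendices

## A Proof of Theorem 2.1

Write $\mathbf T=\mathbf T(\mathbf S)$ and $\mathbf T_0=\mathbf T_0(\mathbf S)$. Let $\mathbf H$ be the district of $\mathbf T$ that contains $C$.

### Sufficiency

For $\mathbf Y\subseteq\mathbf V$ put
$$\Phi_{\mathbf Y}(\mathbf v)=\Pr\big(f_X(\mathbf v_{\mathrm{Par}(X)},U_X)=v_X\text{ for all }X\in\mathbf Y\big).$$
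Then $\Phi_{\mathbf V}$ is the observed distribution, and $\Phi_{\mathbf Y}\ge\Phi_{\mathbf V}>0$. We use two facts from [15].

- If $\mathbf Y'\subseteq\mathbf Y$ contains all its parents in $\mathbf Y$, then $\Phi_{\mathbf Y'}$ is obtained from $\Phi_{\mathbf Y}$ by summing out $\mathbf Y\setminus\mathbf Y'$.
- $\Phi_{\mathbf Y}$ is the product of $\Phi_{\mathbf Y'}$ over the districts $\mathbf Y'$ of $\mathbf Y$, and each factor is computable from $\Phi_{\mathbf Y}$. Namely, if $\mathbf Y_i=\{X_1,\dots,X_i\}$ are the initial segments of a topological order of $\mathbf Y$, then $\Phi_{\mathbf Y'}=\prod_{X_i\in\mathbf Y'}\Phi_{\mathbf Y_i}/\Phi_{\mathbf Y_{i-1}}$.

In particular, $\Phi_{\mathbf Y}$ is identified for every district $\mathbf Y$ of $\mathbf T$.

Assume (M1)–(M4) and fix values $c,c'$. Let $\mathbf T_0^*$ be the solution of the equations of $\mathbf T_0$ when the nodes of $\mathbf R$ read $c$ in place of $C$ and those of $\bar{\mathbf R}$ read $c'$. On the event $C=c'$, its $E$-coordinate is $E_\pi(c)$ by (M1), and its coordinates in $\mathbf S$ have their actual values by (M2). It therefore suffices to identify $p(\mathbf t,c')$, where
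$$p(\mathbf t,c'')=\Pr(\mathbf T_0^*=\mathbf t,\ C=c'').$$

The ancestors of $C$ are unaffected by these readings. So $p(\mathbf t,c'')$ is a sum, over the values of $\mathbf T\setminus(\mathbf T_0\cup\{C\})$, of products with one factor for each district of $\mathbf T$. The factor is the probability that the equations of that district return the prescribed values. By (M3), a district $\mathbf Y\ne\mathbf H$ reads at most one of $c,c'$, so its factor is a value of $\Phi_{\mathbf Y}$.

If $\mathbf H$ misses $\mathbf R$, its factor in $p(\mathbf t,c')$ is a value of $\Phi_{\mathbf H}$, and we are done. Otherwise $\mathbf H$ misses $\bar{\mathbf R}$, and the same reasoning identifies $p(\mathbf t,c)$. This settles the case $c'=c$. If $c'\ne c$, then since $C$ is binary,
$$p(\mathbf t,c')=\Pr(\mathbf T_0^*=\mathbf t)-p(\mathbf t,c).$$
By (M3), the first term on the right is a product of values of $\Phi_{\mathbf Y}$ over the districts $\mathbf Y$ of $\mathbf T_0$.

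To identify such a factor, start with the district $\mathbf F$ of $\mathbf T$ that contains $\mathbf Y$. Alternately replace $\mathbf F$ by the set of its nodes with a directed path to $\mathbf Y$ inside $\mathbf F$, and by its district containing $\mathbf Y$. Each step keeps $\Phi_{\mathbf F}$ identified. Consider the set $\mathbf F$ at which this stabilizes. If $C\in\mathbf F$, then $C$ has a child in $\mathbf F\subseteq\mathbf H$. That child lies in $\mathbf R$, so $\mathbf Y\subseteq\mathbf F$ is a hedge, contrary to (M4). Hence $C\notin\mathbf F$. Then $\mathbf F\subseteq\mathbf T_0$, and so $\mathbf F=\mathbf Y$. This proves sufficiency.

The same procedure tests (M4) in polynomial time when (M3) holds and $\mathbf H$ meets $\mathbf R$, because a hedge whose smaller set lies in $\mathbf Y$ survives every step. If $\mathbf H$ misses $\mathbf R$, there is no hedge.

### Parity models

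In a *parity model* each attribute consists of one or two bits. Some arcs between bits are *active*. An active arc either follows a directed arc of $\mathcal G$ or leads from the first bit of an attribute to its second. Each bit is the XOR of its active parents and an error.

Some errors are grouped into disjoint *cells*. A cell has one error from each attribute of a connected set. The errors of a cell are uniform given their XOR, which equals $1$ with probability $\varepsilon\in(0,\frac12)$. Errors outside cells are fair bits. The cells and the remaining errors are mutually independent.

This is a model for $\mathcal G$. Indeed, put a fair hidden bit on each arc of a bidirected spanning tree of the cell, let each error be the XOR of its incident bits, and add a Bernoulli($\varepsilon$) bit at one node. The model is positive, because errors and bits determine each other.

Call a bit *rare* if it is the XOR of the errors in a union of cells. A rare bit equals $1$ with probability $O(\varepsilon)$.

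Let $\lambda\in\{0,1\}$ be the parity of the number of active paths from $C$ to $E$ that follow a path of $\pi$. By linearity $E_\pi(c)=E\oplus\lambda(c\oplus C)$, and hence
$$\delta=\lambda\,(-1)^{C\oplus E}.\tag{A.1}$$

### Necessity

We consider the first condition that fails. In each case we build two parity models with the same distribution and different values of $\lambda$, such that $C\oplus E\oplus g(\mathbf S)$ is rare for some function $g$. By (A.1), one model has $\Delta_{\mathbf S}\equiv0$ and the other has $\mathbb E|\Delta_{\mathbf S}|\ge1-O(\varepsilon)$. So $\mathbf S$ is not meaningful.

*(M1) fails.* Some $W\in\mathbf R$ has two paths to $E$, exactly one of which extends $C\to W$ to a member of $\pi$. Choose the pair with the fewest arcs in its union. Their common nodes occur in the same order on both paths. The paths differ in only one segment between consecutive common nodes. Otherwise, exchanging one differing segment would give a third path that forms a smaller such pair with one of the two.

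Activate the union, which thus has exactly two paths from $W$ to $E$. Give $W$ a fair error and make every other attribute a singleton cell. In the second model also activate $C\to W$. The distribution is unchanged, since the error of $W$ is fair, and $\lambda$ changes from $0$ to $1$. The contribution of $W$ to $E$ cancels, so $C\oplus E$ is rare.

*(M2) fails.* Let $Z\in\mathbf S$ be a descendant of $W\in\mathbf R$. Repeat the previous construction with a directed tree rooted at $W$ and containing $E$ and $Z$ in place of the union. Then $C\oplus E\oplus Z$ is rare, and (M1) gives $\lambda=1$ in the second model.

*(M3) fails.* Let $W\in\mathbf R$ and $Z\in\bar{\mathbf R}$ lie in one district of $\mathbf T$. Take the districts of $\mathbf T$ as cells. From each node of $\mathbf T\setminus(\mathbf S\cup\{C,E\})$ activate one arc to a child in $\mathbf T$. Adding the equations of $\mathbf T$ shows that the XOR of $\mathbf S\cup\{C,E\}$ is rare. Here $\lambda=0$.

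In the second model also activate $C\to W$ and $C\to Z$. For each $\mathbf v$ this flips either none or two of the corresponding errors, both in one cell, so the distribution is unchanged. By (M2) and acyclicity, the active path from $W$ ends at $E$. No path starting with $C\to Z$ is in $\pi$. Hence $\lambda=1$.

*(M4) fails.* Let $\mathbf F'\subseteq\mathbf F$ be a hedge. Give each $X\in\mathbf F$ a bit $h_X$, with $h_C=C$. In the first model, $\mathbf F'$ is a cell and no arc between these bits is active. In the second, $\mathbf F$ is a cell and each node of $\mathbf F\setminus\mathbf F'$ has one active arc to a child in $\mathbf F$. In both models the XOR of the errors in the cell equals $\bigoplus_{X\in\mathbf F'}h_X$. Therefore the bits $h_X$ have the same joint distribution in both.

The rest is common to the two models. Give each $X\in\mathbf T_0$ a bit $m_X$ whose error is a singleton cell. Activate the following arcs:

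- $h_X\to m_X$ for each $X\in\mathbf F'$;
- $C\to m_W$ for one fixed $W\in\mathbf R$;
- for each $X\in\mathbf T_0\setminus(\mathbf S\cup\{E\})$, one arc $m_X\to m_Y$ to a child $Y\in\mathbf T_0$.

Set $E=m_E$. If $E\in\mathbf F$, then $E\in\mathbf F'$, because by (M2) $E$ has no child in $\mathbf T$. In that case no other attribute reads $h_E$, and we leave it unrecorded, so $E$ is binary. Attributes outside $\mathbf F\cup\mathbf T_0$ are fair bits. Adding the equations of the bits $m_X$ shows that $C\oplus E\oplus\bigoplus_{X\in\mathbf S\setminus\{C\}}m_X$ is rare.

The first model has exactly one active path from $C$ to $E$, through $m_W$. The second has exactly one more. That path leaves $C$ through a child in $\mathbf F$, which lies in $\mathbf R$ by (M3). It continues to $\mathbf F'$ and then follows the bits $m_X$, ending at $E$ by (M2). Both paths follow members of $\pi$ by (M1). So $\lambda=1$ in the first model and $\lambda=0$ in the second. ∎

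## B Proof of Lemma 3.1

Let $\mathbf M$ be a maximal meaningful set. Define $\mathbf T$, $\mathbf T_0$ and $\mathbf H$ as in Appendix A for $\mathbf S=\mathbf M$, and put $\mathbf L=\mathbf T\setminus(\mathbf T_0\cup\{C\})$. We first describe the structure of $\mathbf M$.

**Lemma B.1.**

*(i) $\mathbf M=\{C\}\cup(\mathbf T_0\setminus\mathbf A)$. Hence $\mathbf T$ is the disjoint union of $\mathbf M$, $\mathbf A$ and $\mathbf L$, and $\mathbf D$ is the union of the districts of $\mathbf T$ that meet $\mathbf A\cup\mathbf L$.*

*(ii) Every node of $\mathbf L$ is an ancestor of $C$, and its children in $\mathbf T$ lie in $\mathbf L\cup\{C\}$. The children in $\mathbf T$ of a node of $\mathbf A$ lie in $\mathbf A$.*

*(iii) If $\mathbf L\neq\emptyset$, then $\mathbf H$ meets $\mathbf R$. In particular, $C\in\mathbf D$.*

*(iv) A meaningful set that contains $(\mathbf H\cap\mathbf M)\setminus\{C\}$ is disjoint from $\mathbf L$.*

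*Proof.* By (M2), the descendants of $\mathbf R$ in $\mathbf T$ are exactly the nodes of $\mathbf A$. So $\{C\}\cup(\mathbf T_0\setminus\mathbf A)$ contains $\mathbf M$, satisfies (M2), and has the same sets $\mathbf T$ and $\mathbf T_0$ as $\mathbf M$. It is meaningful by Theorem 2.1, and maximality gives (i). Part (ii) follows from the same description of $\mathbf A$ and from the fact that all parents of $\mathbf T_0$ lie in $\mathbf T_0\cup\{C\}$.

Let $X\in\mathbf L$. Since $X$ is an ancestor of $C$, the set $\mathbf M\cup\{X\}$ satisfies (M1)–(M3). By maximality it has a hedge $\mathbf F'\subseteq\mathbf F$. The set $\mathbf F$ is connected, lies in $\mathbf T$ and contains $C$, so $\mathbf F\subseteq\mathbf H$. This proves (iii). Moreover,
$$\mathbf F'\subseteq(\mathbf H\cap\mathbf T_0)\cup\mathbf T_0(\{X\})\subseteq\mathbf A\cup\big((\mathbf H\cap\mathbf M)\setminus\{C\}\big)\cup\mathbf T_0(\{X\}).$$
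If a set $\mathbf S$ contains $X$ and $(\mathbf H\cap\mathbf M)\setminus\{C\}$, the right side lies in $\mathbf T_0(\mathbf S)$. The same pair is then a hedge for $\mathbf S$, which proves (iv). ∎

*Proof of Lemma 3.1.* Fix an assignment $\mathbf m$, and let $\mathbf b$ be its restriction to $\partial\mathbf M$. Solve the equations of $\mathbf L$ with the parents in $\mathbf M$ held at $\mathbf m$. By Lemma B.1(ii), the solution is a function of $U_{\mathbf L}$ and $\mathbf b$.

For $X\in\mathbf M$, let $\Omega_X$ be the event that $f_X$ returns the value prescribed by $\mathbf m$ when its parents are read from $\mathbf m$ and from this solution. Induction along a topological order gives $\{\mathbf M=\mathbf m\}=\Omega'\cap\Omega''$, where
$$\Omega'=\bigcap_{X\in\mathbf M\cap\mathbf D}\Omega_X,\qquad\Omega''=\bigcap_{X\in\mathbf M\setminus\mathbf D}\Omega_X .$$
Nodes of $\mathbf M\cup\mathbf L$ have the same parents in $\mathcal G$ and $\mathcal G'$. So $\Omega'$ is determined by $U_{\mathbf D}$ and $\mathbf b$. By Lemma B.1(ii) and (iii), no node of $\mathbf M\setminus\mathbf D$ has a parent in $\mathbf L$. So $\Omega''$ is determined by $U_{\mathbf M\setminus\mathbf D}$ and $\mathbf m$, and it is independent of $U_{\mathbf D}$.

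By (M1), $E_\pi(c)$ is obtained by solving the equations of $\mathbf A$, with $\mathbf R$ reading $c$ and with the nodes of $\mathrm{Par}_{\mathcal G'}(\mathbf A)\setminus\mathbf A$ at their actual values. These nodes lie in $\partial\mathbf M$. On the event $\mathbf M=\mathbf m$ we therefore have $\delta=\psi(U_{\mathbf A},\mathbf b)$ for a fixed function $\psi$. It follows that
$$\Delta_{\mathbf m}=\mathbb E[\psi(U_{\mathbf A},\mathbf b)\mid\Omega'].$$
The right side depends on $\mathbf m$ only through $\mathbf b$, so $\Delta_{\mathbf m}=\Delta_{\mathbf b}$. ∎

## C Proof of Lemma 3.2

Keep the notation of Appendix B. Build a parity model with one bit per attribute, whose cells are the districts of $\mathbf T$ that make up $\mathbf D$. Activate the following arcs:

1. from each node of $\mathbf A\setminus\{E\}$, one arc to a child in $\mathbf A$;
2. from each node of $\mathbf L$, one arc to a child in $\mathbf L\cup\{C\}$;
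3. from each node of $\partial\mathbf M\setminus\mathbf D$, one arc of $\mathcal G'$ to a child in $\mathbf D$;
4. one arc from $C$ to $\mathbf R$.

The arcs of type 1 lead from every node of $\mathbf A$ to $E$. Those of type 2 lead from every node of $\mathbf L$ to $C$. Exactly one active path belongs to $\pi$, so $\delta=(-1)^{C\oplus E}$ by (A.1).

For $\mathbf J\subseteq\mathbf V$, adding the equations of $\mathbf J$ shows that the XOR of their errors equals the XOR of the attributes in
$$\sigma(\mathbf J)=\{X:\ \mathbf 1[X\in\mathbf J]+\#\{\text{active arcs from }X\text{ into }\mathbf J\}\text{ is odd}\}.$$
The map $\sigma$ is linear over $\mathbb F_2$ and unitriangular in a topological order, so it is a bijection. Write $\chi_{\mathbf Y}=(-1)^{\bigoplus_{X\in\mathbf Y}X}$. From the distribution of the errors,
$$\mathbb E\,\chi_{\sigma(\mathbf J)}=\begin{cases}(1-2\varepsilon)^r&\text{if }\mathbf J\text{ is a union of }r\text{ cells},\\0&\text{otherwise.}\end{cases}\tag{C.1}$$

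**The effect on the boundary.** We evaluate the count that defines $\sigma(\mathbf D)$. It is $1$ for $E$, and $2$ for every other node of $\mathbf A\cup\mathbf L$, by Lemma B.1(iii). It is $1$ for every node of $\partial\mathbf M\setminus\{C\}$. For $C$ it is $2$ if $C\in\partial\mathbf M$ and $1$ otherwise. For all other nodes it is $0$. With $\triangle$ denoting symmetric difference, this gives
$$\sigma(\mathbf D)=\partial\mathbf M\,\triangle\,\{C,E\}.\tag{C.2}$$
Hence
$$\mathbb E|\Delta_{\partial\mathbf M}|\ge\mathbb E[\delta\,\chi_{\partial\mathbf M}]\ge(1-2\varepsilon)^{|\mathbf V|},$$
which is at least $1-\eta$ for small $\varepsilon$.

**The effect on other meaningful sets.** Let $\mathbf S$ be meaningful with $\Delta_{\mathbf S}\not\equiv0$. The functions $\chi_{\mathbf Y}$ with $\mathbf Y\subseteq\mathbf S$ span all functions of $\mathbf S$. So $\mathbb E[\delta\chi_{\mathbf Y}]\ne0$ for some $\mathbf Y\subseteq\mathbf S$. By (C.1),
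$$\mathbf Y\,\triangle\,\{C,E\}=\sigma(\mathbf J)$$
for a union of cells $\mathbf J$. We show that $\mathbf J=\mathbf D$.

By (M2), $\mathbf Y$ misses $\mathbf A$. Thus $E\in\sigma(\mathbf J)$, and $E\in\mathbf J$ because no active arc leaves $E$. Every other node of $\mathbf A$ lies outside $\sigma(\mathbf J)$, so it belongs to $\mathbf J$ exactly when its active child does. Following the arcs of type 1 backwards from $E$ gives $\mathbf A\subseteq\mathbf J$.

Suppose that $\mathbf L\ne\emptyset$. By Lemma B.1(iii), $\mathbf H$ is a cell that meets $\mathbf A$, so $\mathbf H\subseteq\mathbf J$. No active arc leaves a node of $(\mathbf H\cap\mathbf M)\setminus\{C\}$. All these nodes therefore lie in $\sigma(\mathbf J)$, and hence in $\mathbf S$. By Lemma B.1(iv), $\mathbf S$ misses $\mathbf L$. So a node of $\mathbf L$ belongs to $\mathbf J$ exactly when its active child does. Since $C\in\mathbf H\subseteq\mathbf J$, following the arcs of type 2 backwards gives $\mathbf L\subseteq\mathbf J$.

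In all cases $\mathbf A\cup\mathbf L\subseteq\mathbf J$. Every cell meets $\mathbf A\cup\mathbf L$, so $\mathbf J=\mathbf D$. By (C.2), $\partial\mathbf M=\mathbf Y\subseteq\mathbf S$. ∎

## D Proof of Theorem 3.2

(a) A district violating (M3), or a hedge, lies in a district of $\mathbf V$ that meets $\mathbf R$. So for sets $\mathbf S$ satisfying (M2), conditions (M3) and (M4) depend only on $\mathbf T_0(\mathbf S)\cap\mathbf K$. Given a maximal meaningful $\mathbf M$, put $\mathbf J=\mathbf T_0(\mathbf M)\cap\mathbf K$. Then $\mathbf M\subseteq\mathbf S_{\mathbf J}$ and $\mathbf T_0(\mathbf S_{\mathbf J})\cap\mathbf K=\mathbf J$. Hence $\mathbf S_{\mathbf J}$ is meaningful and equals $\mathbf M$.

(b) We adapt the count of minimal separators by Fomin and Villanger [20], and use their lemma: in an undirected graph, a given vertex lies in at most $\binom{b+f}{b}$ connected sets that have $b+1$ vertices and exactly $f$ outside neighbors.

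Since $C$ has no bidirected arc, (M4) always holds. Let $\mathbf K'$ be $\mathbf K$ without the ancestors of $E$. To the graph of bidirected arcs add a vertex $s$ adjacent to $\mathbf R$ and a vertex $t$ adjacent to $\bar{\mathbf R}$. Let $\Gamma$ be the graph on $\mathbf K'\cup\{s,t\}$ in which two vertices are adjacent if they are joined by a path whose interior consists of ancestors of $E$. A set $\mathbf S$ satisfying (M2) is meaningful exactly when $s$ and $t$ lie in different components of the subgraph of $\Gamma$ induced by $(\mathbf T(\mathbf S)\cap\mathbf K')\cup\{s,t\}$.

For a maximal meaningful $\mathbf M$, let $\mathbf N_s$ and $\mathbf N_t$ be the neighborhoods in $\Gamma$ of these two components. Both lie in $\mathbf K'\setminus\mathbf T(\mathbf M)$. By Lemma B.1, $\mathbf T(\mathbf M)=\mathbf M\cup\mathbf A$.

Consider a node outside $\mathbf M$ that is not a descendant of $\mathbf R$. It has an ancestor $X\notin\mathbf T(\mathbf M)$ whose parents all lie in $\mathbf T(\mathbf M)$. By maximality, adding $X$ connects $s$ to $t$, so $X\in\mathbf N_s\cap\mathbf N_t$. Consequently $\mathbf M$ is the set of non-descendants of $\mathbf R\cup\mathbf N_s$, and also that of $\mathbf R\cup\mathbf N_t$. Either component therefore determines $\mathbf M$.

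If the smaller component has $b+1$ vertices and $f$ neighbors, then $2b+f\le k$. Summing over $j=2b+f$ and over the two choices of side gives
$$\kappa\le2\sum_{j=0}^k\sum_{b\le j/2}\binom{j-b}{b}\le2\sum_{j=0}^k\varphi^j\le2\varphi^{k+2},$$
since the inner sum is the Fibonacci number $F_{j+1}\le\varphi^j$.

(c) Take $C\to W\to E$ and $C\to E$, with $\pi=\{C\to W\to E\}$. Add $k/3$ internally disjoint paths
$$W\leftrightarrow X_i\leftrightarrow Y_i\leftrightarrow Z_i\leftrightarrow E.$$
Then $\mathbf R=\{W\}$, $\bar{\mathbf R}=\{E\}$, and $\mathbf K$ consists of the $k$ new nodes. A maximal meaningful set $\mathbf M$ consists of $C$ and exactly two interior nodes of each path. Each of these nodes lies in the district of $W$ or of $E$ in $\mathbf T(\mathbf M)$, and $C$ is a parent of $E$ in $\mathcal G'$. Hence $\partial\mathbf M=\mathbf M$, and all $3^{k/3}$ such sets are audit sets. ∎
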